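# Noise-adaptive Margin-based Active Learning by a Single Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Wang and Singh: under the uniform distribution on the unit ball and the Tsybakov noise condition, homogeneous linear separators can be actively learned at rate $\widetilde O((d/T)^{1/2\alpha})$ without knowing the noise parameters. Our algorithm repeats one step. It queries points with probability inversely proportional to their current margin, then minimizes the unweighted training error over all separators. A change of measure shows that each step halves the excess risk, up to an additive term of the order of the target rate. Shrinking bands, shrinking hypothesis classes and the two-phase analysis are not needed. The only imported result is the VC bound for passive learning.

The argument extends to isotropic log-concave distributions. We also prove the accompanying membership query lower bound on the angular error, without a packing construction or Fano's inequality.

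## 1 Introduction

An active learner chooses which examples to have labeled, and can therefore need far fewer labels than a passive one. For linear separators, the natural choice is examples close to the current decision boundary. How close depends on the accuracy of the current classifier. With noisy labels, that accuracy depends on noise parameters that the learner rarely knows.

Wang and Singh (2016) showed that this knowledge is unnecessary under the Tsybakov noise condition (TNC). Their algorithm samples from a shrinking band and searches a shrinking ball of classifiers. The ball may eventually lose the Bayes classifier, and their proof is organized around this event. It locates a "tipping point" by a case analysis on the noise level, proves that the Bayes classifier stays in the ball until then, and bounds the damage done by all later iterations.

We prove the same theorem with an algorithm that never discards a classifier. Sampling with density proportional to $1/(\tau+|\text{margin}|)$ covers every band width between $\tau$ and $1$ at once, at a cost of only $O(\log(1/\tau))$ in the normalizing constant. The analysis can therefore choose the band width after the fact, using the true errors of the old and new classifiers. The result is one linear recursion, valid in every iteration.

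We also revisit the lower bound of Wang and Singh for membership queries. It follows from a piecewise constant label distribution and one use of the Cauchy–Schwarz inequality. That part is independent of the upper bound.

## 2 Related work

Margin-based active learning under TNC was analyzed by Balcan, Broder and Zhang (2007) for the uniform distribution and by Balcan and Long (2013) for log-concave distributions, with known noise parameters. We use their insight that nearby separators rarely disagree at large margin, although we need none of their lemmas.

The closest work is Wang and Singh (2016). Their two-phase argument descends from Juditsky and Nesterov (2014) in convex optimization and Ramdas and Singh (2013) for thresholds. Confidence sets offer another route to adaptivity. The disagreement-based bound of Hanneke (2011) loses a polynomial factor in $d$ in our setting. Zhang and Chaudhuri (2014) avoid this loss for a prescribed target accuracy, and also handle agnostic noise. Like us, they transfer excess risk from a randomized query distribution to the data distribution. Their method maintains candidate sets, obtains query probabilities from a linear program, and finds sample sizes by doubling. Zhang and Li (2021) and Li and Zhang (2024) pursue polynomial running time, which we do not address.

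Our query rule is not new. Cesa-Bianchi, Gentile and Zaniboni (2006) used the probability $b/(b+|\text{margin}|)$ to prove mistake bounds for Perceptron-like algorithms. Raj and Bach (2022) combined it with stochastic gradient descent and left TNC for later work. Our contribution is to show that this rule, with a very small $b$, turns plain empirical risk minimization into a contraction.

For lower bounds, making all label distributions agree outside a band is an idea used by Castro and Nowak (2008) and Wang and Singh (2016). Replacing a packing by a continuous prior follows Duchi and Wainwright (2013). The $\chi^2$ version of that method is covered by Chen, Guntuboyina and Zhang (2016).

## 3 Problem setup and notations

The setting is that of Wang and Singh. Instances $x$ lie in the unit ball $\mathcal S^d\subseteq\mathbb R^d$ and have marginal $P_X$. Labels lie in $\{+1,-1\}$, and $\eta(x)=\Pr(Y=1\mid X=x)$. A unit vector $w$ represents the classifier $\operatorname{sgn}(w\cdot x)$, with $\operatorname{sgn}(0)=1$, and $\operatorname{err}(w)$ is its 0/1 error. The Bayes classifier is assumed to be linear, with unit normal $w^*$. We write $\theta(w,w')$ for the angle between two vectors and abbreviate

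$$\Delta(w)=\operatorname{err}(w)-\operatorname{err}(w^*),\qquad \theta(w)=\theta(w,w^*).$$

Note that $\|w-w^*\|_2\le\theta(w)$. Throughout, $\log$ has base 2 and $\ln$ has base $e$.

Define

$$h_w(x)=|2\eta(x)-1|\cdot I[\operatorname{sgn}(w\cdot x)\ne\operatorname{sgn}(w^*\cdot x)]\in[0,1].$$

If $P_X$ is replaced by any marginal $Q$ and $\eta$ is kept, the excess risk of $w$ over $w^*$ is $\Delta_Q(w)=\mathbb E_Q[h_w]$. In particular, $w^*$ is optimal under every $Q$, and $\Delta=\Delta_{P_X}$.

**Tsybakov noise condition.** We use the following form of the condition of Tsybakov (2004), with parameters $\mu>0$ and $\alpha\in[0,1)$:

$$\mu\,\theta(w)^{1/(1-\alpha)}\le\Delta(w)\quad\text{for every unit vector }w.\tag{1}$$

**Stream-based selective sampling.** The learner sees i.i.d. points from $P_X$ one at a time and decides immediately whether to request each label. It may request at most $T$ labels.

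**Membership query synthesis.** The learner adaptively chooses at most $T$ arbitrary points of $\mathcal S^d$ and receives a label drawn according to $\eta$ for each. Such a learner can simulate a stream from any fixed $P_X$.

**Passive learning.** Homogeneous linear separators have VC dimension $d$. We use the following textbook consequence (Shalev-Shwartz and Ben-David 2014, Theorems 6.8 and 9.2).

**Fact 1.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1)$, and draw $n$ i.i.d. examples from any distribution on $\mathbb R^d\times\{\pm1\}$. With probability at least $1-\delta$, every homogeneous separator with minimal training error has true error within $C_0\sqrt{(d+\ln(1/\delta))/n}$ of the best homogeneous separator.*

## 4 Noise-adaptive upper bounds

The following is the main theorem (Theorem 1) of Wang and Singh.

**Theorem 1.** *Let $\delta\in(0,1)$, $r\in(0,1/2)$, $d\ge4$ and $T\ge4$, and let $P_X$ be uniform on $\mathcal S^d$. There is a stream-based algorithm, using at most $T$ labels and not given $\mu$ or $\alpha$, with the following guarantee. Whenever Eq. (1) holds with $\mu>0$ and $1/(1+\log(1/r))\le\alpha<1$, its output satisfies, with probability at least $1-\delta$,*

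$$\operatorname{err}(\widehat w)-\operatorname{err}(w^*)=\widetilde O\left(\left(\frac{d+\log(1/\delta)}{T}\right)^{1/2\alpha}\right).\tag{2}$$

*The notation $\widetilde O$ hides dependence on $r$ and $\mu$ and factors polylogarithmic in $T$.*

### 4.1 The algorithm

Margins are measured on the rescaled point $z=\sqrt{d-1}\,x$, whose projections are of constant order.

> **Algorithm 1: Repeated inverse-margin sampling**
>
> **Parameters:** budget $T$ and number of iterations $m$, with $1\le m\le T$.
>
> **Initialize:** $n=\lfloor T/m\rfloor$, $\tau=2^{-m}$, and any unit vector $\widehat w_0$.
>
> **For** $k=1,\dots,m$:
>
> 1. Request the label of each arriving point with probability $\dfrac{\tau}{\tau+|\widehat w_{k-1}\cdot z|}$, until $n$ labels have been collected.
> 2. Let $\widehat w_k$ minimize the number of mistakes on these $n$ examples over all unit vectors.
>
> **Output:** $\widehat w_m$.

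For Theorem 1 we take $m=\lceil\frac12(1+\log(1/r))\log T\rceil$. This is the only place where $r$ enters.

### 4.2 Proof sketch of Theorem 1

The complete proof is in Appendix A. If the current classifier is $u$, the queried points are i.i.d. from the distribution $Q_u$ given by

$$\frac{dQ_u}{dP_X}(x)=\frac1{Z_u}\cdot\frac1{\tau+|u\cdot z|},\qquad Z_u=\mathbb E_{P_X}\left[\frac1{\tau+|u\cdot z|}\right].\tag{3}$$

The proof rests on one deterministic lemma, which compares excess risk under $Q_u$ and under $P_X$. It does not require $u$ or $v$ to be close to $w^*$.

**Lemma 1.** *Let $L=2\sqrt m$. For all unit vectors $u$ and $v$,*

$$\Delta(v)\le 4mL\,\Delta_{Q_u}(v)\,\big(\theta(u)+\theta(v)\big)+5m\tau.$$

Take $u=\widehat w_{k-1}$ and $v=\widehat w_k$. Fact 1 bounds the coefficient $4mL\,\Delta_{Q_u}(v)$ by some $\epsilon=\widetilde O(\sqrt{(d+\log(1/\delta))/T})$. TNC gives $3\epsilon\,\theta(w)\le\Delta(w)+\rho$ for every $w$, where $\rho=O(\epsilon^{1/\alpha})$. Substituting this for both angles yields

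$$\Delta(\widehat w_k)\le\tfrac12\Delta(\widehat w_{k-1})+\rho+O(m\tau),$$

and iterating $m$ times gives the theorem.

### 4.3 Extension to log-concave densities

The proof uses only that one-dimensional projections of $z$ have bounded density and light tails. It therefore also applies when $P_X$ is isotropic log-concave, meaning that it has mean zero, identity covariance and a log-concave density. This gives the counterpart, for our algorithm, of Theorem 2 of Wang and Singh.

**Theorem 2.** *Let $P_X$ be isotropic log-concave on $\mathbb R^d$, and keep the other assumptions of Theorem 1. Then Algorithm 1, run with $z=x$ and the same $m$, satisfies Eq. (2) with probability at least $1-\delta$.*

The proof is in Appendix A.1.

## 5 Lower bounds

For membership queries, Wang and Singh use a pointwise noise condition. Let $\varphi(x,w)=\frac\pi2-\theta(x,w)$, with $\varphi(0,w)=0$, and put $p=\alpha/(1-\alpha)$. The class $\mathcal P_{\alpha,\mu_0}$ consists of the label distributions with a linear Bayes classifier $w^*$ such that

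$$\mu_0|\varphi(x,w^*)|^p\le|\eta(x)-1/2|\quad\text{for all }x\in\mathcal S^d.\tag{4}$$

Taking $x=w^*$ shows that the class is empty unless $\mu_0(\pi/2)^p\le1/2$, so we assume this inequality.

**Theorem 3.** *Let $d\ge2$, $T\ge1$, $\alpha\in(0,1)$ and $\mu_0>0$. Every membership query algorithm with budget $T$ satisfies*

$$\sup_{\mathcal P_{\alpha,\mu_0}}\mathbb E[\theta(\widehat w,w^*)]\ge\frac1{24}\min\left\{\frac\pi2,\ \left(\frac{d}{32\mu_0^2T}\right)^{(1-\alpha)/2\alpha}\right\}.$$

For $T\ge d$ this is the bound $\Omega((d/T)^{(1-\alpha)/2\alpha})$ in Theorem 3 of Wang and Singh. Some truncation is necessary for small $T$, because angles are at most $\pi$.

### 5.1 Proof sketch of Theorem 3

We draw $w^*$ uniformly from a spherical cap of radius $t$. Labels are noiseless outside a band that contains all disagreements among classifiers in the cap. Inside the band they are coins with bias $\gamma\asymp t^p$.

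If the coins were fair, the learner would learn nothing, and would land within $t/2$ of $w^*$ with probability at most $2^{-d/2}$. The likelihood ratio between biased and fair coins has second moment at most $e^{4\gamma^2T}$. Reliable success therefore requires $\gamma^2T=\Omega(d)$. Appendix B gives the complete proof.

## 6 Discussion and remarks

**Comparison with the two-phase analysis.** Both proofs use a VC bound and one-dimensional marginals of the ball. The earlier proof also needs schedules of bands and radii, a restricted optimum in each ball, and an imported estimate on disagreement outside a band. It then needs a case analysis on $\mu$ and three lemmas about the tipping point. Here these are replaced by Lemma 1 and a linear recursion.

Theorem 1 asserts that an algorithm exists, and we use that freedom: we make no claim about the algorithm of Wang and Singh. Our logarithmic factor is also larger. The explicit bound (7) has $\log^4T$ inside the power $1/2\alpha$, where their argument gives about $\log^2T$. The theorem's $\widetilde O$ absorbs both.

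**Unlabeled data and computation.** The density bound in Appendix A gives $\mathbb E|u\cdot z|\le2$. By Jensen's inequality, each point is queried with probability $\tau Z_u\ge\tau/3$. The expected number of unlabeled points is thus at most $3T2^m$, which is polynomial in $T$ for fixed $r$. Like the earlier algorithm, ours minimizes the 0/1 loss and is not claimed to be computationally efficient.

**Removing the parameter $r$.** Eq. (7) holds for every $\alpha\in(0,1)$. With $m=\lceil\log^2T\rceil$ we have $2^{-m}\le T^{-1/2\alpha}$ as soon as $\log T\ge1/(2\alpha)$. One algorithm therefore attains Eq. (2) for all $\alpha\in(0,1)$, with hidden factors depending on $\alpha$ instead of $r$.

If $\alpha=0$, Eq. (9) holds with $\rho=0$ once $3\epsilon\le\mu$. The same algorithm then has excess risk at most $16m2^{-m}$. This decays faster than any power of $T$, though not exponentially.

**Scope of the lower bound.** Theorem 3 concerns angular error. We do not claim the excess-risk version, Corollary 1 of Wang and Singh. Its derivation passes from Eq. (4) to Eq. (1) with a constant $\mu$ independent of $d$, which is not possible in general. Indeed, if $P_X$ is uniform and Eq. (4) holds with equality, then $\Delta(-w^*)=2\mu_0\mathbb E|\varphi(x,w^*)|^p\to0$ as $d\to\infty$. This issue does not affect Theorems 1–3.

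## Appendix A. Proof of Theorem 1

We first record two properties of the ball. For a unit vector $u$, slicing the ball shows that $u\cdot z$ has density proportional to

$$g(s)=\left(1-\frac{s^2}{d-1}\right)_+^{(d-1)/2}\le e^{-s^2/2}.$$

By Bernoulli's inequality, $g(s)\ge1-s^2/2\ge1/2$ on $[-1,1]$, so $\int g\ge1$. The density is therefore at most $e^{-s^2/2}$. With $L=2\sqrt m$, its mass outside $[-L,L]$ is at most $(2/L)e^{-L^2/2}\le e^{-2m}\le\tau/2$. Thus, for every unit vector $u$,

$$u\cdot z\text{ has density at most }1,\qquad\Pr[\,|u\cdot z|>L\,]\le\tau/2.\tag{5}$$

**Proof of Lemma 1.** Splitting at $|u\cdot z|=1$ and using the density bound gives

$$Z_u\le1+2\int_0^1\frac{ds}{\tau+s}=1+2\ln(1+2^m)\le4m.$$

Put $b=L(\theta(u)+\theta(v))$. Let $G$ be the set of $x$ for which

$$|(u-w^*)\cdot z|\le L\theta(u)\quad\text{and}\quad|(v-w^*)\cdot z|\le L\theta(v).$$

Since $\|w-w^*\|_2\le\theta(w)$, the tail bound in Eq. (5) gives $P_X(G^c)\le\tau$.

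Suppose $x\in G$ and $h_v(x)>0$. Then $(v\cdot z)(w^*\cdot z)\le0$, so $|w^*\cdot z|\le|(v-w^*)\cdot z|$. Hence

$$|u\cdot z|\le|(u-w^*)\cdot z|+|w^*\cdot z|\le b.$$

As $0\le h_v\le1$, it follows that for every $x$,

$$h_v(x)\le\frac{\tau+b}{\tau+|u\cdot z|}\,h_v(x)+I[x\notin G].\tag{6}$$

Take expectations under $P_X$. By Eq. (3) and $\Delta_{Q_u}(v)\le1$,

$$\Delta(v)\le(\tau+b)Z_u\,\Delta_{Q_u}(v)+\tau\le4mb\,\Delta_{Q_u}(v)+5m\tau.\qquad\blacksquare$$

**Proof of Theorem 1.** We prove an explicit bound. There is an absolute constant $C$ such that, for every $1\le m\le T$ and whenever Eq. (1) holds with $\alpha\in(0,1)$, with probability at least $1-\delta$,

$$\Delta(\widehat w_m)\le\frac2{\mu^{(1-\alpha)/\alpha}}\left(\frac{Cm^4(d+\ln(m/\delta))}T\right)^{1/2\alpha}+16m2^{-m}.\tag{7}$$

Set $\epsilon=4mL\,C_0\sqrt{(d+\ln(m/\delta))/n}$. Given the past, the examples of iteration $k$ are i.i.d. with marginal $Q_{\widehat w_{k-1}}$, under which $w^*$ is optimal. Apply Fact 1 with confidence parameter $\delta/m$, take a union bound over the iterations, and use Lemma 1. With probability at least $1-\delta$,

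$$\Delta(\widehat w_k)\le\epsilon\big(\theta(\widehat w_{k-1})+\theta(\widehat w_k)\big)+5m\tau\qquad(k=1,\dots,m).\tag{8}$$

Next, every unit vector $w$ satisfies the usual Young-type consequence of TNC:

$$3\epsilon\,\theta(w)\le\Delta(w)+\rho,\qquad\rho:=3\epsilon\,(3\epsilon/\mu)^{(1-\alpha)/\alpha}.\tag{9}$$

Indeed, if $\theta(w)\le(3\epsilon/\mu)^{(1-\alpha)/\alpha}$, the left side is at most $\rho$. Otherwise it is at most $\mu\theta(w)^{1/(1-\alpha)}\le\Delta(w)$.

Multiply Eq. (8) by 3, apply Eq. (9) to both angles, and rearrange:

$$\Delta(\widehat w_k)\le\tfrac12\Delta(\widehat w_{k-1})+\rho+\tfrac{15}2m\tau.$$

Since $\Delta(\widehat w_0)\le1$, summing the geometric series gives

$$\Delta(\widehat w_m)\le2^{-m}+2\rho+15m\tau\le2\rho+16m2^{-m}.$$

As $L^2=4m$ and $n\ge T/(2m)$, this proves Eq. (7) with $C=1152\,C_0^2$.

Finally, take $m=\lceil\frac12(1+\log(1/r))\log T\rceil$. The assumption $1/\alpha\le1+\log(1/r)$ gives $2^{-m}\le T^{-1/2\alpha}$, and it bounds all exponents in Eq. (7) in terms of $r$. Moreover, $d+\ln(m/\delta)\le(1+\ln m)(d+\log(1/\delta))$. So Eq. (7) implies Eq. (2). If this $m$ exceeds $T$, output any unit vector; Eq. (2) then holds because $\Delta\le1\le(m/T)^{1/2\alpha}$. $\blacksquare$

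### A.1 Extension to log-concave data distributions

**Proof of Theorem 2.** For a unit vector $u$, the variable $u\cdot x$ is log-concave with mean 0 and variance 1. Such a variable has density at most 1 and satisfies $\Pr[|u\cdot x|>s]\le e^{1-s}$ for $s>1$ (Lovász and Vempala 2007, Lemmas 5.5 and 5.17). Since $e^{1-3m}\le\tau/2$, Eq. (5) holds with $z=x$ and $L=3m$.

The two proofs above use $P_X$ only through Eq. (5). They therefore give Eq. (7) with $m^5$ in place of $m^4$ and a different absolute constant. Eq. (2) follows as before. $\blacksquare$

## Appendix B. Proof of Theorem 3

Set

$$t=\frac12\min\left\{\frac\pi2,\left(\frac d{32\mu_0^2T}\right)^{1/(2p)}\right\},\qquad\gamma=\mu_0(2t)^p.$$

Then $\gamma\le1/2$ and $4\gamma^2T\le d/8$. Fix a unit vector $u$. Let $\nu$ be the uniform distribution on the cap $K$ of unit vectors within angle $t$ of $u$, and let $B=\{x:|\varphi(x,u)|\le t\}$.

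**The label distributions.** For $w\in K$ define

$$\eta_w(x)=\begin{cases}\frac12+\gamma\operatorname{sgn}(w\cdot x),&x\in B,\\ I[u\cdot x>0],&x\notin B.\end{cases}$$

The triangle inequality for angles gives $|\varphi(x,w)-\varphi(x,u)|\le t$. Outside $B$, the classifiers $w$ and $u$ therefore agree, and $|\eta_w-\frac12|=\frac12\ge\mu_0(\pi/2)^p$. Inside $B$, we have $\mu_0|\varphi(x,w)|^p\le\mu_0(2t)^p=\gamma$. Hence $\eta_w$ belongs to $\mathcal P_{\alpha,\mu_0}$ and has Bayes classifier $w$.

**The likelihood ratio.** We may assume the algorithm makes exactly $T$ queries. Let $P_w$ be the law of its transcript and internal randomness under $\eta_w$. Let $P_0$ be the corresponding law when labels inside $B$ are replaced by fair coins; it does not depend on $w$. The algorithm's own choices cancel in the likelihood ratio, leaving

$$\Lambda_w=\frac{dP_w}{dP_0}=\prod_{i:\,x_i\in B}\big(1+2\gamma y_i\operatorname{sgn}(w\cdot x_i)\big).$$

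Under $P_0$, given the past and $x_i\in B$, the square of the $i$th factor has mean $1+4\gamma^2$. Thus $\mathbb E_0[\Lambda_w^2]\le(1+4\gamma^2)^T\le e^{d/8}$.

**The volume ratio.** A cap of radius $s$ has area proportional to $A(s)=\int_0^s\sin^{d-2}\psi\,d\psi$. Since $2\cos\psi\ge\sqrt2$ for $0\le\psi\le t/2$,

$$A(t)=2\int_0^{t/2}(2\sin\psi\cos\psi)^{d-2}\,d\psi\ge2^{d/2}A(t/2).$$

Every cap of radius $t/2$ therefore has $\nu$-measure at most $2^{-d/2}$.

**Conclusion.** Under $\nu\otimes P_0$, the output $\widehat w$ is independent of $w$. By Cauchy–Schwarz and $d\ge2$,

$$\int P_w\big[\theta(\widehat w,w)\le t/2\big]\,d\nu(w)=\mathbb E_{\nu\otimes P_0}\Big[\Lambda_w\,I[\theta(\widehat w,w)\le t/2]\Big]\le\sqrt{e^{d/8}\,2^{-d/2}}\le\sqrt{e^{1/4}/2}<\frac56.$$

So for some $w\in K$, the angular error exceeds $t/2$ with probability at least $1/6$. Its expectation is then at least $t/12$, which is the claimed bound. $\blacksquare$
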